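# WHEN A PLUG-IN BANDWIDTH BEATS THE MISE BANDWIDTH IN DENSITY ESTIMATION WITH TRUNCATED AND CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel density estimation from left truncated and right censored data is studied with no weighting function in the error criterion. The density has a square integrable second derivative on the real line, and the lifetime, truncation and censoring variables are independent. For lifetimes bounded below, a plug-in bandwidth is shown to minimize the integrated squared error asymptotically under every identifiable mechanism, even when the variance integral that it estimates is infinite. Its risk is then compared with that of the best deterministic bandwidth, when the truncation distribution is asymptotically proportional to $F^\gamma$ at the lower end of the lifetime distribution $F$ and the variance integral converges at the upper end. The ratio of the two risks tends to $1$ if $\gamma<1$, to $2^{-4/5}$ if $\gamma=1$, and to zero at a polynomial rate if $\gamma>1$.

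*Key words and phrases*: LTRC model, integrated squared error, product-limit estimator, stable law.

## 1. Introduction

When subjects enter a study late and may leave it early, the shortest and the longest lifetimes are the hardest to see. The few that are recorded receive large weights in the product-limit estimator. The theory of bandwidth selection usually removes them by means of a weighting function. Here we ask what happens when they are kept.

Let $X$ be the lifetime, with distribution function $F=1-\bar F$, density $f$ and convex support $(a_F,b_F)$. Let $T$ and $C$ be the truncating and censoring variables, $Y=X\wedge C$, $\delta=I(X\le C)$ and $\alpha=P(T\le Y)>0$. In the left truncation and right censoring (LTRC) model, the data $(Y_i,T_i,\delta_i)$, $i=1,\dots,n$, are iid from the law of $(Y,T,\delta)$ given $T\le Y$. An observation with $\delta_i=1$ is called a failure. With $R(x)=\sum_i I(T_i<x\le Y_i)$, the product-limit estimator (PLE) of Tsai *et al.* (1987) and the kernel estimator are

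$$1-\hat F_n(x)=\prod_{Y_i\le x,\ \delta_i=1}\Big(1-\frac1{R(Y_i)}\Big),\qquad \hat f_h(x)=\int K_h(x-y)\,d\hat F_n(y),$$

where $K_h=h^{-1}K(\cdot/h)$. Our criteria are

$$ISE(h)=\int(\hat f_h-f)^2,\qquad MISE(h)=E[ISE(h)],$$

with minimizers $h_{ISE}$ and $h_{MISE}$.

Sánchez-Sellero, González-Manteiga and Cao (1999) inserted in these integrals a weighting function $\omega$, supported where the probability of being at risk is bounded away from zero. They expanded the weighted MISE and proved that a plug-in selector estimates its minimizer at the relative rate $n^{-5/14}$. The variance term of their expansion is proportional to $\int\omega\,dF/Q$, where

$$Q(x)=\alpha^{-1}P(T<x\le C).$$

Their Remark 1 concludes that truncation and censoring change constants but not rates, and their Remark 2 recommends taking $\omega$ close to the indicator of the whole support. However, $V=\int dF/Q$ is often infinite. It is infinite if $T$ and $X$ have the same law, and also in the model simulated in that paper. The selector can still be computed with $\omega\equiv1$. What does it then estimate, and how good is it?

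Earlier work does not seem to cover this question. With complete data, ISE and MISE are asymptotically equivalent (Marron and Härdle (1986)). Marron and Padgett (1987) proved the optimality of cross-validation under censoring for a weighted ISE, and Patil (1993) treated hazard rates. Selectors for other sampling schemes are given by Moreira and Van Keilegom (2013) and Borrajo *et al.* (2017). The role of the condition $V<\infty$ for the PLE, and the damage done by risk sets of size one, go back to Woodroofe (1985); see also Stute and Wang (2008). In different problems, Hall (1992) found a MISE driven by the tails of the density, and Claeskens and Hall (2002) found that dependence affects realized and expected errors differently.

We show that the selector follows the error of the sample at hand. When the truncation is heavy, $h_{MISE}$ is determined instead by samples that almost never occur, and the selector has a smaller risk than every deterministic bandwidth.

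Section 2 states the results and Section 3 gives examples. The Appendix contains the proofs. They use martingales on the whole line, as in Gill (1983), in place of an almost sure representation of the PLE.

## 2. Main results

Write $c_K=\int K^2$, $d_K=\int u^2K(u)du$, and $\|\cdot\|$ for the $L^2(\mathbb R)$ norm. The following are assumed throughout.

(K) $K$ is a symmetric probability density of bounded variation with $d_K<\infty$. The pilot kernel $L$ is a symmetric probability density with three integrable derivatives.

(D) On the whole real line, $f$ has an absolutely continuous derivative, and $\theta=\int(f'')^2<\infty$.

(I) $X$, $T$ and $C$ are independent, and $Q>0$ on $(a_F,b_F)$.

Assumption (I) is the usual identifiability condition. It puts no limit on how fast $Q$ may vanish at either end. For the comparison of risks we add:

(P) $Q(x)\sim\kappa F(x)^\gamma$ as $x\downarrow a_F$, for some $\kappa>0$ and $\gamma\ge0$, and $\int_{x_0}^\infty dF/Q<\infty$ for some $x_0\in(a_F,b_F)$.

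Under (P), $V$ is finite if and only if $\gamma<1$.

Let $H(x)=(1-\hat F_n(x-))/R(x)$, with $H=0$ where $R=0$. The sum of the squared jumps of the PLE is

$$S_n=\sum_{i=1}^n\delta_iH(Y_i)^2 .$$

For a fixed $c_0>0$, the selector is

$$\hat h=\Big(\frac{c_KS_n}{d_K^2\hat\theta}\Big)^{1/5},\qquad \hat\theta=\int\Big(\int (L_g)''(x-y)\,d\hat F_n(y)\Big)^2dx,\qquad g=c_0S_n^{1/7}.$$

If there is no failure, the density estimate is zero. This is the rule of Sánchez-Sellero *et al.* (1999), based on the diagonals-in estimate of Sheather and Jones (1991), with $\omega\equiv1$ and two adjustments. The PLE enters through its left limits, and $S_n$ replaces $1/n$ in the pilot bandwidth.

Let $A$ and $B$ be the first and last failure times, and put

$$D_n=\int_{\mathbb R\setminus[A,B]}f^2,\qquad c_f=\tfrac54\,c_K^{4/5}(d_K^2\theta)^{1/5}.$$

THEOREM 2.1. *Assume that $a_F>-\infty$ or that* (P) *holds. For every $\eta\in(0,1)$, uniformly in $\eta\le h/S_n^{1/5}\le1/\eta$,*

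$$ISE(h)=\frac{c_KS_n}{h}+\frac14d_K^2\theta h^4+D_n+o_p(S_n^{4/5}+D_n).\tag{2.1}$$

*Both $ISE(\hat h)$ and $\inf_{h>0}ISE(h)$ equal $(1+o_p(1))(c_fS_n^{4/5}+D_n)$. In particular,*

$$ISE(\hat h)\big/\inf_{h>0}ISE(h)\xrightarrow{p}1 .$$

*Under* (P), *$D_n=o_p(S_n^{4/5})$ and $\hat h/h_{ISE}\xrightarrow{p}1$.*

For nonnegative lifetimes, nothing beyond (I) is thus required of the truncation and censoring. The variance term in (2.1) is random and observable. The next result shows that the MISE contains its expectation, which can be much larger.

THEOREM 2.2. *Assume* (P). *Then $MISE(h)\sim c_KE(S_n)/h+\|K_h*f-f\|^2$ uniformly in $h>0$. Consequently*

$$h_{MISE}\sim\Big(\frac{c_KE(S_n)}{d_K^2\theta}\Big)^{1/5},\qquad MISE(h_{MISE})\sim c_f\,(ES_n)^{4/5}.$$

*Moreover, $S_n/s_n\xrightarrow{d}\Sigma_\gamma$, and the quantities involved are as follows.*

| | $E(S_n)\sim$ | $s_n$ | $\Sigma_\gamma$ |
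|---|---|---|---|
| $\gamma<1$ | $V/n$ | $V/n$ | $1$ |
| $\gamma=1$ | $\log n/(\kappa n)$ | $\log n/(2\kappa n)$ | $1$ |
| $\gamma>1$ | $V_\gamma(\kappa n)^{-1/\gamma}$ | $(\kappa n)^{-2/(1+\gamma)}$ | positive stable |

*In the last row, with $\lambda=(1+\gamma)/(2\gamma)$,*

$$V_\gamma=\frac1\gamma\sum_{k\ge1}\frac{\Gamma(k+1/\gamma)}{k\cdot k!},\qquad Ee^{-t\Sigma_\gamma}=\exp\Big\{-\frac{\Gamma(1-\lambda)}{1+\gamma}\,t^\lambda\Big\}.$$

The factor $2$ in the middle row has a simple origin. The risk set starts to fill where $F$ is of order $n^{-1}$, but the first failure typically occurs where $F$ is of order $n^{-1/2}$. Half of the logarithmic variance lies between these two points, where a typical sample has no failure.

Convergence in probability does not settle the comparison of risks, because rare samples could also spoil $\hat h$. The last theorem takes them into account.

THEOREM 2.3. *Assume* (P). *If $\gamma<5/3$, then*

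$$E[ISE(\hat h)]\sim E\big[\inf_hISE(h)\big]\sim c_f\,E(\Sigma_\gamma^{4/5})\,s_n^{4/5}.$$

*If $\gamma=5/3$, both expectations are $O(n^{-3/5}\log n)$. If $\gamma>5/3$, both are of exact order $n^{-1/\gamma}$. Hence*

$$\frac{E[ISE(\hat h)]}{\min_{h>0}MISE(h)}\quad\begin{cases}\to1,&\gamma<1,\\ \to2^{-4/5},&\gamma=1,\\ \sim V_\gamma^{-4/5}E(\Sigma_\gamma^{4/5})\,(\kappa n)^{-\frac{4(\gamma-1)}{5\gamma(\gamma+1)}},&1<\gamma<5/3,\\ =O(n^{-3/25}\log n),&\gamma=5/3,\\ \asymp n^{-1/(5\gamma)},&\gamma>5/3 .\end{cases}$$

*Remark* 1. Under (P), $\hat h$ is an inconsistent estimator of $h_{MISE}$ as soon as $V=\infty$. The ratio $\hat h/h_{MISE}$ tends in probability to $2^{-1/5}$ if $\gamma=1$, and to zero if $\gamma>1$. In the latter case no deterministic sequence of bandwidths attains even the rate of the risk of $\hat h$.

*Remark* 2. The left limit in $H$ matters. If the risk set at the first failure has size one, the PLE is a point mass. Then $S_n=1$, whereas the right-continuous version of $S_n$ vanishes and would give $\hat h=0$.

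*Remark* 3. Theorem 2.1 covers arbitrarily heavy censoring, but Theorems 2.2 and 2.3 do not. At $\gamma=5/3$ we prove only an upper bound.

## 3. Examples

Let $X$ and $T$ be independent with a common density satisfying (D), and let there be no censoring. Then $Q=2F$, so $\gamma=1$ and $\kappa=2$. Whatever the density, the risk of $\hat h$ is asymptotically $2^{-4/5}\approx0.574$ times the minimal MISE. Most of this gain comes from rare samples: by (2.1), $ISE(h_{MISE})/ISE(\hat h)$ tends in probability to $\frac65\,2^{-1/5}\approx1.045$.

Let $X$ and $T$ be Weibull with shapes $k>5/2$ and $k'$ and arbitrary scales, and let $C$ be exponential. Then (P) holds with $\gamma=k'/k$. The ratio of risks tends to $2^{-4/5}$ for equal shapes. It has order $n^{-8/75}$ for $k'=3k/2$, and $n^{-1/10}$ for $k'=2k$.

The model simulated by Sánchez-Sellero *et al.* (1999) satisfies (P) with $\gamma=1$. Its density jumps at zero, so (D) fails and our results on ISE and MISE do not apply. The proof of the table in Theorem 2.2 does not use (D), however, so in that model $S_n/E(S_n)\xrightarrow{p}1/2$.

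## Appendix: Proofs

The symbol $\lesssim$ hides constants that do not depend on $n$, $h$ or the sample. Fix $x_0\in(a_F,b_F)$. By (I),

$$Q(x)\asymp P(T<x)\ \text{ for }x\le x_0,\qquad Q(x)\asymp P(C\ge x)\ \text{ for }x\ge x_0.\tag{A.1}$$

So, up to constants, $Q$ increases to the left of $x_0$ and decreases to its right. Put

$$p=Q\bar F,\quad u=\frac1{nQ},\quad dW_1=Q\,dF,\quad d\Lambda=\frac{dF}{\bar F},\quad Z=\frac{1-\hat F_n}{\bar F},\quad J=I(R>0).$$

Then $R(x)$ is binomial $(n,p(x))$, and $W_1$ is the subdistribution of the observed failures. Where $R>0$ we have $H=Z_-(np/R)u$. We use two known facts.

(F1) If $N(x)$ counts the failures up to $x$, then $M=N-\int R\,d\Lambda$ is a square integrable martingale with $d\langle M\rangle=R\,d\Lambda$, in the filtration generated by the entries and exits (Keiding and Gill (1990), Andersen *et al.* (1993), Chapter III). Direct differentiation gives

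$$d\hat F_n=H\,dM+Z_-J\,dF,\qquad dZ=-H\,dM/\bar F+Z_-(1-J)\,d\Lambda.\tag{A.2}$$

(F2) For the uniform empirical distribution function $G_n$, both $\sup_t G_n(t)/t$ and $\sup_{G_n(t)>0}t/G_n(t)$ are $O_p(1)$. If $nt_n\to\infty$, then $\sup_{t\ge t_n}|G_n(t)/t-1|=o_p(1)$ (Wellner (1978)). By monotonicity it follows that $|G_n(t)-t|=o_p(1)\max(t,t_n)$ uniformly in $t$. The quantile transformation extends these statements to counts over a nested family of sets.

Two consequences of (D) are also needed. Let $\psi(t)=\sup_x(\int_x^{x+t}(f'')^2)^{1/2}$, which tends to zero with $t$. Apply Taylor's formula, and the equivalence of norms on linear functions, to get

$$\sup_{[x-t,x+t]}f\lesssim t^{-1}\min\{F[x-t,x],\,F[x,x+t]\}+t^{3/2}\psi(2t).\tag{A.3}$$

Taking $t=kF(x)^{2/5}$ with $k$ large shows that $f=o(F^{3/5})$ as $F\to0$. Likewise $f=o(\bar F^{3/5})$ as $\bar F\to0$. Therefore

$$\int f^2\min(1,s/F^2)+\int f^2\min(1,s/\bar F^2)=o(s^{4/5})\qquad(s\to0).\tag{A.4}$$

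Next, let $\beta_h=K_h*f-f$. It is nonzero and continuous in $h$ as an element of $L^2$. Also $\beta_h/h^2\to d_Kf''/2$ as $h\to0$, and $\beta_h\to-f$ as $h\to\infty$. Hence $\|\beta_h\|^2\asymp\min(h^4,1)$, and the family $\{\beta_h/\|\beta_h\|\}$ is relatively compact in $L^2$.

Finally, a tilde denotes the Fourier transform. For a finite signed measure $\mu$, put

$$\mathcal E_\mu(h)=\frac1{2\pi}\int\frac{|\tilde\mu(t)|^2}{1+h^2t^2}\,dt=\frac1{2h}\iint e^{-|x-y|/h}\,d\mu(x)\,d\mu(y).\tag{A.5}$$

The function $\mathcal E_\mu(h)$ is nonincreasing and $h^2\mathcal E_\mu(h)$ is nondecreasing. By (K), $\|K_h*\mu\|^2\lesssim\mathcal E_\mu(h)$ and $\|(L_g)''*\mu\|^2\lesssim g^{-4}\mathcal E_\mu(g)$. We abbreviate

$$\ell=S_n^{1/5}\le1,\qquad q=\ell^4+D_n.$$

LEMMA A.1. (a) *For fixed $x_1\in(a_F,b_F)$, $R/(np)$ and $Z_-$ tend to one in probability, uniformly on $[A,x_1]$.*

(b) *These two processes and their reciprocals are $O_p(1)$ uniformly on $[A,B]$.*

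(c) *$A\to a_F$, $B\to b_F$ and $S_n\to0$ in probability.*

PROOF. Both $nW_1(A)$ and $n\{W_1(\infty)-W_1(B)\}$ are asymptotically standard exponential. With (I), this gives the limits of $A$ and $B$. By (A.1), $W_1\lesssim QF$ to the left of $x_0$ and $W_1(\infty)-W_1\lesssim p$ to its right. Hence $nQ(A)\to\infty$ in probability and $1/(np(B))=O_p(1)$.

Write $R(x)=\#\{T_i<x\}-\#\{Y_i<x\}$. For $x\le x_1$ both counts have mean $\lesssim np(x)$, and $\inf_{[A,x_1]}np\to\infty$ in probability. So (F2) gives the first assertion of (a).

For $x\ge x_1$,

$$\#\{T_i<x_1,\ Y_i\ge x\}\le R(x)\le\#\{Y_i\ge x\},$$

and both bounds have mean $\asymp np(x)$. The lower bound is positive on $[x_1,B]$ if the subject failing at $B$ entered before $x_1$. Given all the $(Y_i,\delta_i)$, this has probability at least $P(T<x_1)/P(T<b_F)$, which is close to one for $x_1$ close to $b_F$. Now (F2) proves (b) for $R/(np)$. We also see that, with probability close to one, $R\ge2$ at all failures before $B$.

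On that event, for $A\le x<B$,

$$\Big|\log\frac{Z(x)}{Z(A)}\Big|\le\Big|\int_{(A,x]}\frac{dM}R\Big|+\int_{(A,x]}\frac{dN}{R^2}.$$

Both $Z(A-)$ and $Z(A)$ tend to one. Restrict the two integrands to the predictable set $\{R\ge\eta np,\ np\ge\eta\}$, which contains $[A,B]$ with probability close to one for small $\eta$. The variance of the first integral and the mean of the second are then at most

$$\eta^{-1}\int I(np\ge\eta)\frac{d\Lambda}{np}\lesssim\eta^{-2},$$

because $\int_{x_0}^b d\Lambda/(np)\lesssim1/(np(b))$ by (A.1). Doob's inequality completes (b).

On $[A,x_1]$ we may restrict instead to $\{R\ge k_n\}$ with $k_n\to\infty$ slowly. The bound becomes $\Lambda(x_1)/k_n$, which completes (a). Finally, $S_n$ is at most the largest jump of the PLE, and by (a) this is at most $\bar F(x_1)+o_p(1)$ for every $x_1$. □

The key lemma separates the noise in the PLE from the mass that the sample misses. Define

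$$de=d\hat F_n-Z_-I_{(A,B]}\,dF,\qquad r_0=-fI_{\mathbb R\setminus(A,B]},\qquad r_1=(Z_--1)fI_{(A,B]}.$$

Then $d\hat F_n-dF=de+(r_0+r_1)dx$ and $\|r_0\|^2=D_n$.

LEMMA A.2. *Uniformly for $h/\ell$ in compact subsets of $(0,\infty)$,*

$$\mathcal E_e(h)=\frac{S_n}{2h}+o_p(\ell^2q^{1/2}).$$

*Moreover, $\|r_1\|^2=O_p(F(A)^2)+o_p(\ell^4)$ and $u(A)^2+n^{-1}=O_p(S_n)$.*

PROOF. Let $d\nu=u\,dF$. For $a<x_0<b$, put

$$v(a,b)=u(a)^2+u(b)^2+\nu[a,b],\qquad \rho(a,b)^2=\int_{\mathbb R\setminus[a,b]}f^2 .$$

By (A.1), $u\lesssim v^{1/2}$ on $[a,b]$.

*Step 1: $v(A,B)=O_p(S_n)$.* By Lemma A.1, $\int u^2dN=O_p(S_n)$, and this integral contains the terms $u(A)^2$ and $u(B)^2$. By (F2), $nW_1[A,x]\le O_p(1)N[A,x]$ and $nW_1[x,B]\le O_p(1)N[x,B]$, uniformly in $x$. On each side of $x_0$, $u^2$ is comparable to a monotone function. Integrating over the level sets of that function gives

$$\nu[A,B]=\int_A^Bu^2\,n\,dW_1=O_p\Big(\int u^2dN\Big).$$

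This proves the claim. Since $u\ge\alpha/n$, it also proves the last assertion of the lemma.

*Step 2: $\nu$ is spread out.* Fix $c>0$ and put $h=cv^{1/5}$. Let $\nu^*$ be the supremum of the $\nu$-measures of the subintervals of $[a,b]$ of length at most $h$. We claim that, uniformly in $(a,b)$,

$$\nu^*=o(v+h\rho^2)\qquad\text{as }v\to0.\tag{A.6}$$

Consider such an interval inside $[a,x_0]$, with left end $x$. Apply (A.3) with $t=kh$, $k\ge1$, and use

$$F[x-kh,x]\le F[a,x]+(kh)^{1/2}\rho,\qquad u(x)F[a,x]\lesssim\nu[a,x]\le v .$$

The measure of the interval is then

$$\lesssim u(x)\,h\sup_{[x,x+h]}f\lesssim v/k+(vh\rho^2/k)^{1/2}+k^{3/2}\psi(2kh)\,v .$$

Intervals inside $[x_0,b]$ are treated symmetrically, and any other interval is split at $x_0$. Let $v\to0$ and then $k\to\infty$ to obtain (A.6).

*Step 3: a fixed right endpoint.* Fix $\eta>0$ and put

$$H_\eta=H\,I(x>A,\ H\le u/\eta,\ Z_-\le1/\eta).$$

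The martingale $\int H_\eta dM$ has predictable variation $H_\eta Z_-dF\le\eta^{-2}d\nu$. For $b>A$, let $e_b$ be the measure with atoms $\min\{H(A),u(A)/\eta\}$ at $A$ and $H_\eta(b)$ at $b$, and equal to $H_\eta dM$ on $(A,b)$. By Lemma A.1 and (A.2), $e_B=e$ with probability close to one when $\eta$ is small.

Take $v$, $\rho$ and $h$ at $(A,b)$. Put $\xi(x)=\int_{y<x}e^{-(x-y)/h}de_b(y)$ and

$$t_1(b)=\frac1v\sum_xe_b\{x\}^2,\qquad t_2(b)=\frac{|\int\xi\,de_b|}{\{v(v+h\rho^2)\}^{1/2}},$$

$$t_3(b)=v^{-4/5}\int_A^b\min\Big\{1,\Big(\int_{[A,x)}\frac{de_b}{\bar F}\Big)^2\Big\}f(x)^2dx .$$

These processes are predictable in $b$. Let

$$\mathcal B_n=\{b:\ \eta\le n(W_1(\infty)-W_1(b))\le1/\eta\},$$

and note that $\inf\mathcal B_n\to b_F$. By Step 1 there are constants $v_n\to0$ with $P(v(A,B)\le v_n)\to1$.

Fix $b\in\mathcal B_n$ and work on the event $\{A<x_0,\ v(A,b)\le v_n\}$. Let $E_A$ denote conditional expectation given the history up to the stopping time $A$. The martingale isometry gives

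$$E_At_1\lesssim1,\qquad E_A\xi(x)^2\lesssim ve^{-2(x-A)/h}+\nu^*,\qquad E_A\Big(\int_{[A,x)}\frac{de_b}{\bar F}\Big)^2\lesssim\frac v{\bar F(x)^2}.$$

A second use of the isometry gives

$$E_A\Big(\int\xi\,de_b\Big)^2\lesssim v\nu^*+v^2e^{-2(b-A)/h}.$$

By (A.6) and (A.4), $E_At_2^2=o(1)$ and $E_At_3=o(1)$. All these bounds are uniform in $b\in\mathcal B_n$.

*Step 4: passing to $B$.* Although $B$ is not a stopping time, it is a jump time of $N$. So, for any predictable family of events $\Omega_b$,

$$P(\Omega_B,\ B\in\mathcal B_n)\le E\int_{\mathcal B_n}I(\Omega_b)\,dN(b)=\int_{\mathcal B_n}E[I(\Omega_b)R(b)]\,d\Lambda(b)\lesssim\sup_{b\in\mathcal B_n}P(\Omega_b)^{1/2}.$$

The last step is the Cauchy–Schwarz inequality. Indeed, $np\gtrsim\eta$ on $\mathcal B_n$, so $(ER^2)^{1/2}\lesssim np$ there, and $\int_{\mathcal B_n}np\,d\Lambda\le1/\eta$.

Take for $\Omega_b$ the event of Step 3 intersected with $\{t_j(b)>y\}$. Since $P(B\in\mathcal B_n)$ is close to one for small $\eta$, we obtain three conclusions, now with $v=v(A,B)$ and $e$ in place of $e_b$.

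From $t_1$, $S_n=O_p(v)$. With Step 1, $S_n$ and $v$ have the same order in probability.

From $t_2$, $\int\xi\,de=o_p(\ell^3q^{1/2})$. By (A.5), $2h\mathcal E_e(h)=S_n+2\int\xi\,de$. This gives the expansion at $h=cv^{1/5}$ for each $c$, and the monotonicity of $\mathcal E_e$ makes it uniform.

From $t_3$ we get the bound on $r_1$. Indeed, where $R>0$ throughout $[A,B]$, (A.2) gives

$$Z(x-)-1/\bar F(A)=-\int_{[A,x)}de/\bar F,\qquad A<x\le B,$$

and the left side is uniformly $O_p(1)$. □

The next lemma is deterministic.

LEMMA A.3. *Suppose that $S_n>0$ and $d\hat F_n-dF=d\mu+r\,dx$, with $\mu$ a finite signed measure and $r\in L^2$. Let $W=\ell^4+\|r\|^2+\mathcal E_\mu(\ell)$. Then*

(a) $(\hat\theta^{1/2}-\|L_g*f''\|)^2\lesssim g^{-4}W$;

(b) $\|K_{\hat h}*\mu\|^2\lesssim\mathcal E_\mu(\ell)W^{1/2}\ell^{-2}$;

(c) *$\hat h\lesssim\ell$ whenever $W$ is below a fixed positive constant*;

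(d) $ISE(\hat h)\lesssim\ell^4+\|r\|^2+\mathcal E_\mu(\ell)^2/\ell^4$.

PROOF. Since $c_0\ell\le g\le c_0$, (a) follows from the triangle inequality. It implies $\hat\theta\lesssim W/\ell^4$. Then (b) follows from $\mathcal E_\mu(\hat h)\le\mathcal E_\mu(\ell)\max(1,\ell^2/\hat h^2)$ and $\ell^2/\hat h^2\asymp\hat\theta^{2/5}$.

Choose $t_0\in(0,1]$ so that $|\tilde L|\ge1/2$ on $[-c_0t_0,c_0t_0]$. Keep only the frequencies $|t|\le t_0$ in Parseval's formula for $\hat\theta$. This gives $\hat\theta^{1/2}\ge c_1-c_2W^{1/2}$ with constants $c_1,c_2>0$, and hence (c).

By (c), $\|\beta_{\hat h}\|^2\lesssim\min(\hat h^4,1)\lesssim W$ in every case. Together with (b) and $2xy\le x^2+y^2$, this proves (d). □

PROOF OF THEOREM 2.1. If $a_F>-\infty$, then $F(A)^2\le(A-a_F)D_n=o_p(D_n)$.

Under (P), $F(A)\asymp u(A)\,nW_1(A)=O_p(u(A))$. Also $\bar F(x)^2\le\int_x^\infty Q\,dF\int_x^\infty dF/Q$, so $\bar F(B)^2=O_p(1/n)$. By Lemma A.2, $F(A)^2+\bar F(B)^2=O_p(S_n)$, and (A.4) gives $D_n=o_p(\ell^4)$.

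In both cases, therefore, $\|r_1\|^2=o_p(q)$. Passing to subsequences, we may assume that this relation, Lemma A.1(c) and the expansion in Lemma A.2 hold almost surely, and we fix one outcome. The *energy* of a function $w$ on a set of frequencies will mean the integral of $|\tilde w|^2/2\pi$ over that set.

We first show that $r_0$ has little energy at high frequencies. It vanishes outside $O_n=(a_F,A]\cup(B,b_F)$, which shrinks to the empty set. So $\epsilon=\|f''I_{O_n}\|\to0$. For a function $w$ on a half-line, $\|w'\|^2\le2\|w\|\|w''\|$ (Hardy *et al.* (1952), Theorem 259), and its square at the endpoint is at most $2\|w\|\|w'\|$. Integrating by parts in $\tilde r_0$, we find, uniformly in $h>0$,

$$\int_{|t|>1/h}|\tilde r_0|^2\lesssim h\{f(A)^2+f(B)^2\}+h^2\int_{O_n}(f')^2\lesssim hD_n^{3/4}\epsilon^{1/2}+h^2D_n^{1/2}\epsilon=o(D_n+h^4).\tag{A.7}$$

Since $\tilde K$ is continuous at zero and $D_n\to0$, it follows that $\|K_h*r_0-r_0\|^2=o(D_n+\|\beta_h\|^2)$ uniformly in $h$.

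The compactness of $\{\beta_h/\|\beta_h\|\}$ gives two more facts, uniformly in $h$. First, $\|\beta_hI_{O_n}\|=o(\|\beta_h\|)$. Second, for each $z>0$ the energy of $\beta_h$ on $|t|>z/\ell$ is $o(\|\beta_h\|^2)$. Thus, uniformly in $h>0$,

$$\|\hat f_h-f-K_h*e-(\beta_h+r_0)\|^2=o(q+\|\beta_h\|^2),\qquad\|\beta_h+r_0\|^2\sim\|\beta_h\|^2+D_n,\tag{A.8}$$

and the energy of $\beta_h+r_0$ on $|t|>z/\ell$ is $o(q+\|\beta_h\|^2)$. After a further extraction, one of two cases holds.

*Case 1: $D_n/\ell^4$ is bounded.* Let $d\mu_n(z)=S_n^{-1}|\tilde e(z/\ell)|^2dz$. By Lemma A.2,

$$\int\frac{d\mu_n(z)}{1+c^2z^2}\to\frac\pi c=\int\frac{dz}{1+c^2z^2}\qquad\text{for every }c>0 .$$

The functions $(1+z^2)/(1+c^2z^2)$ span a dense subspace of $C[0,\infty]$, and $\mu_n$ is symmetric. So $d\mu_n/(1+z^2)$ converges weakly to $dz/(1+z^2)$.

As $(1+z^2)\tilde K(z)^2$ is bounded, we get $\|K_h*e\|^2\sim c_KS_n/h$, uniformly for $h/\ell$ in compact sets. The energy of $K_h*e$ on $|t|\le z/\ell$ is at most $(z/\pi+o(1))\ell^4$. Letting $z\to0$ shows that its inner product with $\beta_h+r_0$ is $o(\ell^4)$. Now (A.8) gives (2.1).

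If $h/\ell\to0$, the convergence of $\mu_n$ gives $\|K_h*e\|^2/\ell^4\to\infty$, while the other terms in (A.8) have squared norm $O(\ell^4)$. If $h/\ell\to\infty$, then $\|\beta_h\|^2/\ell^4\to\infty$, while $\|K_h*e\|^2\lesssim\mathcal E_e(\ell)=O(\ell^4)$. In both situations $ISE(h)/\ell^4\to\infty$, so the infimum is governed by (2.1).

Finally, $g\to0$ and $g/\ell\to\infty$. Lemma A.3(a), with $\mu=e$ and $r=r_0+r_1$, yields $\hat\theta\to\theta$. All the assertions follow, including $\hat h/h_{ISE}\to1$.

*Case 2: $D_n/\ell^4\to\infty$.* Now $\mathcal E_e(c\ell)=o(\ell^2D_n^{1/2})=o(D_n)$, locally uniformly in $c$. So (2.1) follows from (A.8).

For every $h$, the energy of $K_h*e$ on $|t|\le1/\ell$ is at most $2\mathcal E_e(\ell)=o(D_n)$. Keeping only these frequencies in (A.8) gives $\inf_hISE(h)\ge(1-o(1))D_n$.

In Lemma A.3 we have $W\sim D_n\to0$. Parts (b) and (c) give $\|K_{\hat h}*e\|^2+\|\beta_{\hat h}\|^2=o(D_n)$. Hence $ISE(\hat h)\sim D_n$. □

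From now on (P) is assumed. Put

$$\varepsilon_n=n^{-1/(1+\max(\gamma,1))},\qquad\chi(x)=\int_x^\infty dF/Q .$$

Let $R^0(x)=\#\{T_i<x_0,\ Y_i\ge x\}$ and $\tau=\inf\{x\ge x_0:R^0(x+)<40\}$. Then $R\ge R^0\ge40$ on $(x_0,\tau]$. Let $\zeta$ be the restriction of $d\hat F_n-dF$ to $(\tau,\infty)$. Its total variation is at most $\Delta=(Z(\tau)+1)\bar F(\tau)$.

LEMMA A.4. (a) $\sup_xE\,Z(x\wedge\tau)^{16}=O(1)$ *and* $E\Delta^8=o(n^{-4})$.

(b) $E[(\varepsilon_n^2/S_n)^j;\,S_n>0]=O(1)$ *for every* $j>0$.

PROOF. (a) For $x\le x_0$, $Z\le1/\bar F(x_0)$. For $x\ge x_0$, let $\Upsilon(x)=\int_{x_0}^{x\wedge\tau}d\Lambda/R^0$ and $z=32^2$. Since $R\{(1-1/R)^{32}-1\}+32\le z/R$, the process $Z(x\wedge\tau)^{32}e^{-z\Upsilon(x)}$ is a supermartingale.

Let $N^0$ count the failures of the subjects in $R^0$. Then

$$e^{z\Upsilon(x)}\prod_{x_0<y\le x\wedge\tau}\Big(1-\frac{z\,dN^0(y)}{R^0(y)^2}\Big)$$

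is a nonnegative local martingale. At distinct failures $R^0$ takes distinct values, so the product is at least $\prod_{k\ge40}(1-z/k^2)>0$. Hence $Ee^{z\Upsilon(\infty)}=O(1)$, and the Cauchy–Schwarz inequality proves the first claim, also for $x=\infty$.

By (A.1), $Q\gtrsim\bar F/\chi$ to the right of $x_0$. If $\bar F(x)=yn^{-1/2}$ and $x>x_0$, the binomial variable $R^0(x)$ therefore has mean $\gtrsim y^2/\chi(x)$. Since $\tau<x$ implies $R^0(x)<40$, the probability $P(\bar F(\tau)>yn^{-1/2})$ is $\lesssim e^{-cy^2}$ for some $c>0$, and it tends to zero for each $y>0$. Thus $E\bar F(\tau)^{16}=o(n^{-8})$, and the second claim follows.

(b) Let $N=N(\infty)\ge1$. Then $\hat F_n(\infty)\ge1-(1-1/n)^N\ge N/(2n)$, so

$$S_n\ge\hat F_n(\infty)^2/N\ge N/(4n^2).$$

As $N$ is binomial with mean $\asymp n$, this settles the case $\gamma\le1$.

For $\gamma>1$ we use $S_n\ge R(A)^{-2}$. Given $1\le y\le n\varepsilon_n$, choose $x$ with $nF(x)^\gamma=cy/\varepsilon_n$. For a small constant $c$, we have $x\le x_0$, and $\#\{T_i<x\}$ has mean at most $y/(2\varepsilon_n)$. Also $nW_1(x)\asymp y^{(1+\gamma)/\gamma}$. By Chernoff's bound,

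$$P(A<\infty,\ R(A)>y/\varepsilon_n)\le e^{-nW_1(x)}+P(\#\{T_i<x\}>y/\varepsilon_n)\lesssim e^{-c'y}$$

for some $c'>0$. Since $R\le n$, this completes the proof. □

PROOF OF THEOREM 2.2. Let $dm=I(x\le\tau)H\,dM$. Write $[m]$ for its total quadratic variation and $\sigma_n=E[m]$. Since $0\le S_n-[m]\le\Delta^2$, we have $ES_n=\sigma_n+o(1/n)$. Moreover,

$$\sigma_n=\int\phi_n\,dF,\qquad\phi_n(x)=E\big[Z_-^2\bar FJ/R;\ x\le\tau\big].$$

Binomial variables satisfy $E(R+1)^{-j}\lesssim(np)^{-j}$. By Lemma A.4, $\phi_n\lesssim u$ everywhere, and $\phi_n\lesssim\min(1,u)$ to the left of $x_0$.

*The mean of $S_n$.* If $\gamma<1$, then $n\phi_n\to1/Q$ pointwise, by Lemma A.1 and uniform integrability. Dominated convergence gives $\sigma_n\sim V/n$.

If $\gamma\ge1$, the region $x>x_0$ contributes $O(1/n)$. At the lower end, $E\hat F_n(x)\le\Lambda(x)\to0$ as $x\downarrow a_F$.

For $\gamma=1$, it follows that $\phi_n\sim u\sim1/(\kappa nF)$ uniformly on $n^{-1}\log n\le F\le1/\log n$. The rest of the line contributes $O(n^{-1}\log\log n)$. Hence $\sigma_n\sim\log n/(\kappa n)$.

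For $\gamma>1$, substitute $y=\kappa nF(x)^\gamma$. For fixed $y$, $R(x)$ is asymptotically Poisson with mean $y$. Dominated convergence, with the bound $\min(1,1/y)$, gives

$$(\kappa n)^{1/\gamma}\sigma_n\to\frac1\gamma\int_0^\infty y^{1/\gamma-1}\sum_{k\ge1}\frac{e^{-y}y^k}{k\cdot k!}\,dy=V_\gamma .$$

In all three cases, $\varepsilon_n^2\lesssim\sigma_n$ and $\int_{-\infty}^{x_0}\min(1,u)\,dF\lesssim\sigma_n$.

*The law of $S_n$.* Fix $x_1\in(x_0,b_F)$. The failures beyond $x_1$ contribute to $S_n$ a term with mean $\lesssim\chi(x_1)/n+o(1/n)$. By Lemma A.1(a), the others contribute

$$(1+o_p(1))\,n^{-2}\sum_i\delta_iQ(Y_i)^{-2}I(Y_i\le x_1).$$

The summands are iid. For $\gamma<1$ their mean is $\int_{-\infty}^{x_1}dF/Q$, and we let $x_1\to b_F$. For $\gamma\ge1$, a summand exceeds $y$ with probability

$$\int_{-\infty}^{x_1}Q\,I(Q<y^{-1/2})\,dF\sim c\,y^{-\lambda},\qquad c=\frac{\kappa^{-1/\gamma}}{1+\gamma},\qquad\lambda=\frac{1+\gamma}{2\gamma}.$$

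If $\lambda=1$, the sum divided by $n\log n$ tends to $c$ in probability. If $\lambda<1$, the sum divided by $n^{1/\lambda}$ has limiting Laplace transform $\exp\{-c\Gamma(1-\lambda)t^\lambda\}$ (Feller (1971), Sections VII.7 and XIII.6). This completes the table.

*The MISE.* Put

$$\Xi=\int_{-\infty}^\tau\big\{(Z_--1)^2+Z_-^2\,I(R=0\text{ or }H>\varepsilon_n)\big\}f^2\,dx .$$

We claim that

$$E\,\Xi\lesssim\sigma_n+o(\varepsilon_n^{8/5}).\tag{A.9}$$

By (A.2),

$$Z(x\wedge\tau)-1=-\int_{-\infty}^xdm/\bar F+\int_{-\infty}^{x\wedge x_0}Z_-(1-J)\,d\Lambda .$$

The last integral is bounded, and its mean is $\lesssim\int_{-\infty}^{x_0}\min(1,u)dF\lesssim\sigma_n$. The martingale has variance $\lesssim\sigma_n+\chi(x_0)/(n\bar F(x)^2)$. With Lemma A.4(a),

$$E(Z(x\wedge\tau)-1)^2\lesssim\sigma_n+\min\{1,1/(n\bar F^2)\}.$$

We turn to the indicator term. For $x>x_0$, Markov's inequality, Lemma A.4(a) and $Q\gtrsim\bar F$ bound its expectation by a multiple of

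$$\min(1,u^2/\varepsilon_n^2)\lesssim\min\{1,1/(n\bar F^2)\}.$$

For $x\le x_0$ its expectation is

$$\lesssim P(R<1/\varepsilon_n)\lesssim\min\{1,(\varepsilon_nnp)^{-2}\}\lesssim\min(1,\varepsilon_n^2/F^2),$$

since $\varepsilon_nnp\gtrsim(F/\varepsilon_n)^{\max(\gamma,1)}$. Now (A.4) proves (A.9).

By (A.2), $\hat f_h-f=K_h*m+\beta_h+K_h*r+K_h*\zeta$, where $r=(Z_-J-1)fI(x\le\tau)$ and $\|r\|^2\le2\Xi$. The martingale isometry gives exactly

$$E\|K_h*m+\beta_h\|^2=c_K\sigma_n/h+\|\beta_h\|^2,$$

and this is $\gtrsim\sigma_n^{4/5}$ for all $h$. On the other hand, uniformly in $h$,

$$E\|K_h*r\|^2=o(\sigma_n^{4/5}),\qquad E\|K_h*\zeta\|^2\le c_KE\Delta^2/h=o(\sigma_n/h).$$

Minkowski's inequality proves the expansion. Minimizing it gives the remaining assertions. □

PROOF OF THEOREM 2.3. We truncate $m$ at a level matched to the observed value of $S_n$. Let $S(x)$ be the sum of the squared jumps of the PLE up to $x$. For the levels $s=2^j\varepsilon_n^2$, $j\ge0$, define

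$$dm_s=I(S(x-)\le s,\ H^2\le s)\,dm,\qquad\Phi_s=s^{-4/5}\mathcal E_{m_s}(s^{1/5})^2+s^{-1/5}[m_s].$$

Then $[m_s]\le2s$. By (A.5), $2h\mathcal E_{m_s}(h)$ is the average of $|\tilde m_s(t)|^2$ under a Cauchy law. Jensen's inequality and the Burkholder–Davis–Gundy inequality therefore give

$$E\Phi_s\lesssim s^{-1/5}E[m_s],\qquad(E\Phi_s^4)^{1/4}\lesssim s^{4/5}.\tag{A.10}$$

On $\{S_n\le s\}$ the truncation removes no jump. On that event,

$$d\hat F_n-dF=dm_s+d\zeta+r_s\,dx,\qquad r_s=\{Z_-I(R>0,\ H^2\le s)-1\}fI(x\le\tau),$$

and $\|r_s\|^2\le2\Xi$. Apply Lemma A.3(d), taking for $s$ the smallest level with $s\ge S_n$. We have $\mathcal E_\zeta(\ell)\le\Delta^2/(2\ell)$ and

$$\mathcal E_{m_s}(\ell)^2/\ell^4\le(s/S_n)^{8/5}\Phi_s .$$

If $s>\varepsilon_n^2$, then $s/S_n\le2$ and $\ell^4\lesssim s^{-1/5}([m_s]+\Delta^2)$. If $s=\varepsilon_n^2$, then $\ell^4\le\varepsilon_n^{8/5}$. Altogether,

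$$ISE(\hat h)\lesssim\Theta+\Psi+\sum_s\Phi_s,\tag{A.11}$$

where

$$\Theta=\Xi+\varepsilon_n^{-2/5}\Delta^2+\Delta^4\ell^{-6}I(S_n>0)+I(S_n=0),\qquad\Psi=\varepsilon_n^{8/5}+(\varepsilon_n^2/S_n)^{8/5}\Phi_{\varepsilon_n^2}I(S_n>0).$$

The probability that $S_n=0$ is exponentially small. Lemma A.4, (A.9), (A.10) and the Cauchy–Schwarz inequality give

$$E\Theta\lesssim\sigma_n+o(\varepsilon_n^{8/5}),\qquad(E\Psi^2)^{1/2}\lesssim\varepsilon_n^{8/5}\lesssim s_n^{4/5}.$$

Fix $k\ge1$. By (A.10), the sum of the $\Phi_s$ over $s\le ks_n$ has root mean square $\lesssim(ks_n)^{4/5}$. It remains to bound the mean of the sum over $s>ks_n$.

If $\gamma\le1$, then $E[m_s]\le\sigma_n\lesssim s_n$. The mean is therefore $\lesssim k^{-1/5}s_n^{4/5}$.

If $\gamma>1$, use $H^2R\,I(H^2\le s)\le\min(s^{1/2},J/R)$ to the left of $x_0$. This gives

$$E[m_s]\lesssim\frac1n+\int_{-\infty}^{x_0}\min(s^{1/2},1,u)\,dF\lesssim n^{-1/\gamma}\min(s,1)^{1-\lambda}.$$

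Here $n^{-1/\gamma}\asymp s_n^\lambda$, and $\lambda>4/5$ exactly when $\gamma<5/3$. Summing over the levels,

$$\sum_{s>ks_n}E\Phi_s\lesssim\begin{cases}k^{4/5-\lambda}s_n^{4/5},&1<\gamma<5/3,\\ n^{-3/5}\log n,&\gamma=5/3,\\ n^{-1/\gamma},&\gamma>5/3 .\end{cases}$$

For $\gamma\ge5/3$ we have $s_n^{4/5}\lesssim n^{-1/\gamma}$, so (A.11) proves the stated upper bounds.

For $\gamma<5/3$ we have $\sigma_n=o(s_n^{4/5})$. Then (A.11) dominates $ISE(\hat h)/s_n^{4/5}$ by the sum of two terms. One is bounded in mean square for each $k$. The mean of the other tends to zero as $n\to\infty$ and then $k\to\infty$. So this ratio is uniformly integrable, and so is the smaller ratio $\inf_hISE(h)/s_n^{4/5}$. By Theorems 2.1 and 2.2, both converge in distribution to $c_f\Sigma_\gamma^{4/5}$. Their means therefore converge to $c_fE(\Sigma_\gamma^{4/5})$.

For the lower bound when $\gamma>5/3$, consider the event that one subject fails at a point $x$ with $F(x)\le n^{-1/\gamma}$ and all the others enter after $x$. For $F$-almost all such $x$, a given subject has entered by time $x$ with probability $O(1/n)$. The event therefore has probability

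$$\gtrsim n\int I(F\le n^{-1/\gamma})\,dW_1\asymp n^{-1/\gamma}.$$

On this event the PLE is a point mass at $A$, and every $\hat f_h$ is symmetric about $A$. Hence, for every $h$,

$$2\|\hat f_h-f\|\ge\|f-f(2A-\cdot)\|\ge\|fI_{(A,\infty)}\|-\|fI_{(-\infty,A)}\|,$$

and the right side tends to $\|f\|$ uniformly on the event. Thus $E[\inf_hISE(h)]\gtrsim n^{-1/\gamma}$.

Dividing by $MISE(h_{MISE})$, as given in Theorem 2.2, yields the ratios in the statement. □
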